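# The Cost of Corruption in Audited Strategic Argumentation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic argumentation models a dispute as a game in which two players reveal arguments in turn. Maher (2020) stated that, when moves must be minimal, the game resists collusion and espionage for each of seven strategic aims. We give a short, self-contained proof, using one circuit encoding and two games. We determine the complexity of collusion under the grounded and stable semantics, correcting three entries of Maher's classification. We show that espionage is PSPACE-complete under every completist semantics whose extensions can be recognised in polynomial space. For the standard semantics, resistance follows if the polynomial hierarchy does not collapse, with analogous assumptions on counting classes for the counting aims.

## 1 Introduction

In strategic argumentation, two players hold private arguments and alternately make some of them public. Each move must leave the public arguments favouring the mover, and a player with no such move loses. When the players are agents acting for clients, the game can be corrupted. The agents may *collude* to choose the winner, or one may commit *espionage* and learn what the other holds.

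Following work on elections [Bartholdi et al., 1989], Maher [2016a; 2016b] calls the game *resistant* to such behaviour when exploiting it is computationally harder than playing honestly. Maher [2020] adds an audit, which requires moves to be minimal. The next example is adapted from that paper.

**Example 1.** Player $P$ holds $a$ and $p$, and wants $a$ accepted. Player $O$ holds $u$, $v$ and $r$. The attacks form a chain $v\gg r\gg p\gg u\gg a$. The play $\{a\},\{u\},\{p\},\{r\}$ is won by $O$. She can throw the game by playing $\{u,v\}$ in place of $\{u\}$, because $v$ disables $r$. The audit catches her, since $\{u\}$ would have sufficed.

To escape the audit, colluders must find a move that has the effect they want and of which *no* proper subset would have sufficed. We turn this "exists, for all" pattern directly into a reduction.

The main result of [Maher, 2020] is that the audited game resists both kinds of corruption for all the aims considered there (its Theorems 7 and 8, supported by the classification in its Theorem 6). We prove it in three steps.

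1. A player's aim can be made to express any predicate, from a suitable complexity class, of the arguments played so far. This is the only step that constructs attack relations.
2. One game, with two optional arguments, gives all the lower bounds for minimality and collusion under the grounded and stable semantics.
3. A second game gives the lower bound for espionage under all completist semantics.

We use neither Maher's theorem that minimal moves dominate nor any earlier hardness result about argumentation. Resistance is conditional on separations of complexity classes, which Theorems 6 and 7 spell out. Three entries of the original classification, all for the Uncontested aim, need correction (Section 5). The correction does not affect resistance.

The NP-completeness of choosing a move goes back to Governatori et al. [2014], and the unaudited corruption problems were studied in [Maher, 2016a; 2016b]. Governatori et al. [2021] survey the area. The guess-and-check upper bounds below are those of [Maher, 2020]. That paper prints no proofs of its lower bounds, but its arXiv source file contains unprinted partial sketches. They anticipate three ideas used here: a move that is minimal exactly when a formula is unsatisfiable, lexicographic search as the measure of honest play, and the use of acyclic frameworks to cover all completist semantics. The first is a form of saturation [Eiter and Gottlob, 1995]. Reading arguments as NOR gates [Gabbay, 2011] and mutual attacks as truth values [Dimopoulos and Torres, 1996] is also well known. Our contribution is the two games and the uniform proof they give.

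## 2 Background

### 2.1 Abstract Argumentation

An *argumentation framework* is a finite set of arguments with an attack relation $\gg$ [Dung, 1995]. A set $E$ *accepts* its members and *rejects* the arguments that they attack. It is *complete* if it rejects none of its members and contains exactly those arguments all of whose attackers it rejects. The *grounded* extension is the least complete set, and is computable in polynomial time. A set $E$ is *stable* if every argument $u$ satisfies

$$u\in E \iff \text{no attacker of } u \text{ is in } E. \tag{1}$$

A framework may have no stable extension. An acyclic framework has exactly one complete extension, and it is stable [Dung, 1995].

A *semantics* assigns a set of extensions to each framework. It is *completist* if it assigns only complete extensions, and assigns to each acyclic framework its unique one. The grounded, stable, complete, preferred, semi-stable, ideal and eager semantics are completist. Each is defined by a fixed number of quantifiers over sets of arguments, so its extensions can be recognised within the polynomial hierarchy.

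### 2.2 Computational Complexity

A predicate is in PP if it says that more than half of the assignments to certain inputs satisfy a circuit constructible in polynomial time. PP is closed under complement, and more generally under polynomial-time truth-table reductions [Fortnow and Reingold, 1996]. With a PP oracle, the solutions of a circuit can be counted by binary search. The *counting hierarchy* consists of $\mathrm{PP}$, $\mathrm{PP}^{\mathrm{PP}}$, and so on, and lies within PSPACE.

Let $\mathcal B$ be one of $\mathrm P$, $\mathrm{coNP}$ and $\mathrm{PP}$. Put $\mathcal D=\mathrm{NP}^{\mathcal B}$, which is respectively $\mathrm{NP}$, $\Sigma^p_2$ or $\mathrm{NP}^{\mathrm{PP}}$. We use the standard quantifier forms of these classes [Stockmeyer, 1976; Wrathall, 1976; Torán, 1991].

* **(Q1)** If $L\in\mathcal D$, there is $R\in\mathcal B$ such that $w\in L\iff\exists z\,R(w,z)$.
* **(Q2)** If $L\in\mathrm{NP}^{\mathcal D}$, there is $R\in\mathcal B$ such that $w\in L\iff\exists x\,\forall z\,\neg R(w,x,z)$.

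Here $x$ and $z$ range over $\{0,1\}^n$, where $n\ge1$ is a polynomial in $|w|$. We also use the PSPACE-completeness of evaluating quantified Boolean formulas [Stockmeyer and Meyer, 1973].

## 3 Strategic Argumentation

A *split argumentation framework* $(\mathcal A_{Com},\mathcal A_P,\mathcal A_O,\gg)$ divides the arguments into common ones, those private to the proponent $P$, and those private to the opponent $O$. A *position* is the set $S\subseteq\mathcal A_P\cup\mathcal A_O$ of arguments played so far. It is evaluated in the framework induced on $\mathcal A_{Com}\cup S$.

The aim of $P$ concerns a focal argument $a$, and is one of the following [Maher, 2016a; 2016b].

1. **Existential:** some extension accepts $a$.
2. **Universal:** every extension accepts $a$.
3. **Unrejected:** no extension rejects $a$.
4. **Uncontested:** aims 1 and 3 both hold.
5. **Plurality:** the extensions accepting $a$ outnumber those rejecting it.
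6. **Majority:** the extensions accepting $a$ outnumber the others.
7. **Supermajority:** the extensions accepting $a$ are at least twice as numerous as the others.

We call the last three the *counting aims*. The aim of $O$ is the negation of the aim of $P$. Throughout, $X$ denotes either player and $Y$ her adversary.

The players alternate, beginning with $P$. A move adds a set of the mover's unplayed arguments, and must be *effective*: her aim must hold in the resulting position. A player loses exactly when she has no effective move. A move is *minimal* if it is effective and none of its proper subsets is. Every effective move contains a minimal one. Only the opening move can be empty, so a game has linearly many moves.

**The Desired Outcome Problem for $X$ ($DO_X$)**

**Instance** A split argumentation framework and a focal argument.

**Question** Does $X$ have an effective move?

The semantics and the aim enter our proofs only through the classes $\mathcal B_X$ and $\mathcal D_X=\mathrm{NP}^{\mathcal B_X}$ of Table 1.

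| | $\mathcal B_P$ | $\mathcal B_O$ | $\mathcal D_P$ | $\mathcal D_O$ |
|---|---|---|---|---|
| Grounded, any aim | P | P | NP | NP |
| Stable, Existential | P | coNP | NP | $\Sigma_2^p$ |
| Stable, Universal or Unrejected | coNP | P | $\Sigma_2^p$ | NP |
| Stable, Uncontested | coNP | coNP | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Stable, counting aims | PP | PP | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |

*Table 1: The classes attached to each semantics and aim of $P$.*

**Lemma 2.** *Fix a semantics and aim from Table 1, a player $X$, and a predicate $R(w,S)$ in $\mathcal B_X$, where $S$ is coded as a bit vector. Given $w$, $\mathcal A_P$ and $\mathcal A_O$, we can construct in polynomial time a split framework with these private arguments in which $X$'s aim holds at $S$ iff $R(w,S)$.*

*If $R\in\mathrm P$, one acyclic framework does this for all aims and all completist semantics.*

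**Proof.** Let $C(S,y)$ be a circuit of NOR gates, with $y\in\{0,1\}^m$. The private arguments are unattacked and serve as the inputs $S$. For each input $y_j$, take two common arguments $y_j$ and $y_j'$ that attack each other. Make each gate a common argument, attacked by its inputs. The output gate is the focal argument $a$.

By (1), a stable extension at position $S$ contains all of $S$, exactly one argument from each pair $y_j,y_j'$, and exactly the gates that then evaluate to 1. Conversely, every such set is stable. So the stable extensions correspond bijectively to the assignments $y$. The extension for $y$ accepts $a$ if $C(S,y)=1$, and rejects it otherwise.

It suffices to make $P$'s aim express any predicate in $\mathcal B_P$ or in $\mathrm{co}\mathcal B_O$. Each predicate that Table 1 calls for has one of the following forms, with $C$ computable from $w$ in polynomial time.

* *Predicates in P.* Take $m=0$. The framework is acyclic, so under every completist semantics all seven aims say that $C(S)=1$.
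* *Predicates in coNP.* The Universal, Unrejected and Uncontested aims say $\forall y\,C(S,y)$.
* *Predicates in NP.* The Existential aim says $\exists y\,C(S,y)$. For the Uncontested aim, add a common argument attacked by itself and by $a$. By (1), exactly the extensions containing $a$ survive, so this aim now says $\exists y\,C(S,y)$.
* *Predicates in PP.* The Plurality and Majority aims say that more than $2^{m-1}$ assignments satisfy $C$, where we may assume $m\geq1$. For Supermajority, let $d=\lceil 2^{m+2}/3\rceil-2^{m-1}-1$, so that $0\le d\le 2^m$. Use the circuit that outputs $C(S,y)$ on $(0,y)$, and outputs 1 on $(1,y)$ iff $y<d$ as a binary number. At least two thirds of its $2^{m+1}$ assignments satisfy it iff more than $2^{m-1}$ satisfy $C$. $\Box$

From now on we describe a game by listing the private arguments and saying where one player's aim holds.

Honest play is the task of finding a legal move at each turn, and Maher [2020] measures it by the class $\mathrm P^{DO_X}$. The next theorem identifies this class and shows that the audit does not enlarge it.

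**Theorem 3.** *For each semantics and aim in Table 1, $DO_X$ is $\mathcal D_X$-complete. Honest play by $X$, with or without the minimality requirement, is polynomial-time Turing equivalent to $DO_X$. Its complexity is therefore $\mathrm P^{\mathcal D_X}$.*

**Proof.** For membership, guess a move and verify the aim. Under the grounded semantics, verification is in P. Stability of a set is checkable in polynomial time. So under the stable semantics the Existential aim is in NP, the Universal and Unrejected aims are in coNP, the Uncontested aim is in $\mathrm P^{\mathrm{NP}}$, and the counting aims are in $\mathrm P^{\mathrm{PP}}$. Thus $X$'s aim is in NP when $\mathcal B_X=\mathrm P$, and is in $\mathrm P^{\mathcal B_X}$ otherwise. In both cases $DO_X\in\mathcal D_X$.

For hardness, take $L$ and $R$ as in (Q1). Give $X$ one argument for each bit of $z$, give $Y$ none, and let $X$'s aim be $R(w,S)$.

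A procedure that finds a move whenever one exists decides $DO_X$. Conversely, suppose a move exists. Scan the unplayed arguments of $X$ in order, and discard each one if the undiscarded arguments other than it still contain an effective move. Each test is a $DO_X$ query. The final set $M$ contains an effective move. No $M\setminus\{u\}$ with $u\in M$ contains one, or $u$ would have been discarded. Hence $M$ is itself effective and minimal. $\Box$

**Remark 4.** Honest play also has a decision version that is $\mathrm P^{\mathcal D_X}$-complete under many-one reductions: does the scan retain a given argument? The proof follows Krentel [1988], and is not needed later.

Let a polynomial-time machine ask exactly $k$ queries of the form $\exists z\,R(q,z)$, with $R\in\mathcal B_X$. Give $X$ the arguments $e_1,\dots,e_k,o$, in that order, followed by blocks $Z_1,\dots,Z_k$ of witness bits. A position $S$ answers query $i$ with "no" iff $e_i\in S$, and so determines the queries $q_i$ and the machine's verdict. Let $X$'s aim require $R(q_i,S\cap Z_i)$ whenever $e_i\notin S$, and require $o\in S$ if the verdict is acceptance. This conjunction is in $\mathcal B_X$.

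A retained argument belongs to every effective move that remains, and all later $e_j$ and $o$ can always be included. By induction, the scan discards $e_i$ iff the true answer to query $i$ is "yes". It therefore retains $o$ iff the machine accepts.

## 4 Corruption and Audit

The auditor must check that moves are minimal, and the colluders must script a game that passes the check.

**The Minimality Problem for $X$ ($Min_X$)**

**Instance** A split argumentation framework, a focal argument, and an effective move $M$ of $X$.

**Question** Is $M$ minimal?

**The Winning Sequence with Minimality Problem for $Y$ ($WSM_Y$)**

**Instance** A split argumentation framework and a focal argument.

**Question** Is there a play, won by $Y$, in which every move of the loser $X$ is minimal?

In the variant $WSM'$, the moves of both players must be minimal. Our results for $WSM'$ hold whichever player is designated to win. Let $\mathcal D$ be the larger of $\mathcal D_P$ and $\mathcal D_O$.

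**Theorem 5.** *For each semantics and aim in Table 1,*

* *$Min_X$ is $\mathrm{co}\mathcal D_X$-complete;*
* *$WSM_Y$ is $\mathrm{NP}^{\mathcal D_X}$-complete, where $X$ is the adversary of $Y$;*
* *$WSM'$ is $\mathrm{NP}^{\mathcal D}$-complete.*

Table 2 lists these classes, together with those of Theorem 3.

| | $Min_P$ | $Min_O$ | Honest$_P$ | Honest$_O$ | $WSM_P$ | $WSM_O$ | $WSM'$ |
|---|---|---|---|---|---|---|---|
| Grounded | coNP | coNP | $\Delta_2^p$ | $\Delta_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Existential | coNP | $\Pi_2^p$ | $\Delta_2^p$ | $\Delta_3^p$ | $\Sigma_3^p$ | $\Sigma_2^p$ | $\Sigma_3^p$ |
| Universal, Unrejected | $\Pi_2^p$ | coNP | $\Delta_3^p$ | $\Delta_2^p$ | $\Sigma_2^p$ | $\Sigma_3^p$ | $\Sigma_3^p$ |
| Uncontested | $\Pi_2^p$ | $\Pi_2^p$ † | $\Delta_3^p$ | $\Delta_3^p$ † | $\Sigma_3^p$ † | $\Sigma_3^p$ | $\Sigma_3^p$ |
| Counting aims | $\mathrm{coNP}^{\mathrm{PP}}$ | $\mathrm{coNP}^{\mathrm{PP}}$ | $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |

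*Table 2: Each problem is complete for the class shown. The last four rows are for the stable semantics. Entries marked † differ from [Maher, 2020].*

**Proof.** *Upper bounds.* To refute minimality, guess a proper subset and verify the aim, as in Theorem 3.

For $WSM_Y$, guess the play and check it with an oracle for $DO_X$. A query with no available arguments tells us whose aim holds at a position. An effective move $M$ of $X$ is minimal iff no $M\setminus\{u\}$ with $u\in M$ contains an effective move. One further query confirms that $X$ has no move at the end. For $WSM'$, use the oracles of both players.

*The construction.* Fix $X$, let $L\in\mathrm{NP}^{\mathcal D_X}$, and take $R\in\mathcal B_X$ as in (Q2). Give $X$ the arguments $u_i^0,u_i^1,z_i$ for $1\le i\le n$, and two more, $g$ and $f$. Give $Y$ the arguments $b$ and $c$. For $x\in\{0,1\}^n$, write $[x]=\{u_1^{x_1},\dots,u_n^{x_n}\}$. Identify $z\in\{0,1\}^n$ with a subset of $Z=\{z_1,\dots,z_n\}$.

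A set is *short* if it is $[x]\cup z$ with $R(w,x,z)$ true. It is *full* if it is $[x]\cup Z\cup\{g\}$ for some $x$. Let $X$'s aim hold at $S$ exactly when

> (i) $S$ is short or full, or
>
> (ii) $b\in S$, and either $g\notin S$ or $f\in S$.

After a polynomial-time inspection of $S$, this condition is either decided or equal to a single value $R(w,x,z)$. So it is in $\mathcal B_X$, and Lemma 2 applies.

The proper subsets of $[x]\cup Z\cup\{g\}$ at which $X$'s aim holds are exactly the short sets $[x]\cup z$ with the same $x$. So this full set is a minimal move from the empty position iff $\forall z\,\neg R(w,x,z)$. Hence

$$\text{some full set is a minimal first move for } X\iff w\in L. \tag{2}$$

*Minimality.* By (Q1), every language in $\mathrm{co}\mathcal D_X$ has the form $\forall z\,\neg R(w,z)$. With this $R$, which ignores $x$, any one full set is minimal iff $w$ is in the language. So $Min_X$ is $\mathrm{co}\mathcal D_X$-hard.

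*Collusion.* We use the construction in two ways. Game 1 omits $c$ and $f$, and requires at least $X$ to play minimally. Game 2 keeps them, and requires both players to play minimally.

In both games, $X$ makes her first move from the empty position. This is clear if $X=P$. If $X=O$, then $Y$ opens, and her aim already holds, so the empty move is her only minimal opening. In Game 1 it is also her only effective opening, because $\{b\}$ satisfies (ii).

The first move of $X$ cannot contain $b$, so it is short or full. Play then continues as follows. Every effective reply used below is a singleton, and hence minimal.

* **Game 1, short move.** Since $g$ is absent, playing $b$ would satisfy (ii). So $Y$ has no move, and $X$ wins.
* **Game 1, full move.** $Y$ plays $b$. Now (i) can never hold again. Nor can (ii), since $g$ is present and there is no $f$. So $Y$ wins.
* **Game 2, short move.** As before, no move containing $b$ is effective, so $Y$ must play $\{c\}$. With $c$ present and $b$ absent, $X$ can satisfy neither (i) nor (ii). So $Y$ wins.
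* **Game 2, full move.** $Y$ can play $b$, and $X$ can answer with $f$. Now (ii) holds whatever is added, so $X$ wins.

By (2), the colluders can make $Y$ win Game 1 iff $w\in L$, and can make $X$ win Game 2 iff $w\in L$.

Game 1 shows that $WSM_Y$ is $\mathrm{NP}^{\mathcal D_X}$-hard. For $WSM'$, choose $X$ with $\mathcal D_X=\mathcal D$. Use Game 1 if the designated winner is $Y$, and Game 2 if it is $X$. $\Box$

Resistance compares the cost of a script with the honest play of those whose moves are audited. These are both players for $WSM'$, and the loser for $WSM_P$ and $WSM_O$. The last two cannot in general be compared with the winner's honest play: see the Universal row, here or in [Maher, 2020].

**Theorem 6.** *Consider the grounded or stable semantics and any of the seven aims. Assume that the polynomial hierarchy does not collapse. For the counting aims under the stable semantics, assume instead that $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}\ne\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$.*

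*Then each of $WSM'$, $WSM_P$ and $WSM_O$ is strictly harder than honest play by the audited players. That is, the game is resistant to collusion.*

**Proof.** By Theorems 3 and 5, in each case there is a class $\mathcal C\in\{\mathrm{NP},\Sigma_2^p,\mathrm{NP}^{\mathrm{PP}}\}$ such that honest play by the audited players has complexity $\mathrm P^{\mathcal C}$, while the collusion problem is $\mathrm{NP}^{\mathcal C}$-complete. The assumption gives $\mathrm P^{\mathcal C}\neq\mathrm{NP}^{\mathcal C}$. $\Box$

By completeness, the inequality $\mathrm P^{\mathcal C}\neq\mathrm{NP}^{\mathcal C}$ is also necessary. So the assumption for the counting aims, which [Maher, 2020] does not single out, cannot be weakened.

We now turn to espionage. A spy knows the whole split framework, and wants a *strategy*: a rule that chooses her move from the current position and wins against all replies.

**The Winning Strategy with Minimality Problem for $X$**

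**Instance** A split argumentation framework and a focal argument.

**Question** Can $X$ force a win with a strategy all of whose moves are minimal?

The next theorem holds for either player as the spy, whether or not her adversary must also play minimally.

**Theorem 7.** *For each of the seven aims, the Winning Strategy with Minimality Problem is PSPACE-hard under every completist semantics. It is PSPACE-complete if extensions can be recognised in polynomial space.*

*Suppose that extensions can be recognised within the polynomial hierarchy, as for all the semantics named in Section 2.1. Then the game is resistant to espionage, unless the polynomial hierarchy collapses (aims 1–4) or the counting hierarchy collapses (aims 5–7).*

**Proof.** *Upper bound.* Aims and minimality can be checked in polynomial space by enumerating subsets. The game tree has linear depth, so depth-first search evaluates it in polynomial space. The value of a node depends only on the position and the player to move, so a forced win yields a strategy.

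*Lower bound.* Take a formula $Q_1v_1\cdots Q_nv_n\,\psi$. Let $P$ own the existential variables and $O$ the universal ones. The owner of $v_i$ has two private arguments, $v_i^0$ and $v_i^1$. A variable is *settled* if exactly one of its two arguments has been played, and that argument gives its value. Define the aims by this rule:

> If some variable is unsettled, the owner of the first unsettled variable is the player whose aim fails. If all are settled, $P$'s aim holds iff $\psi$ is true.

This is a polynomial-time predicate, so Lemma 2 realises it for all aims and all completist semantics.

Let $W$ be $P$ if the formula is true, and $O$ otherwise. Then $W$ has a rule $\tau$ that chooses each of her variables from the values of the earlier ones and guarantees her the truth value of $\psi$ that she wants. She builds each move as follows: *while the first unsettled variable is hers, she settles it according to $\tau$.*

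We claim that the following invariant holds throughout play. Every argument played by $W$ agrees with $\tau$ and belongs to the initial run of settled variables.

The invariant holds at the start. It ensures that neither argument of an unsettled variable of $W$ has been played, so her procedure can be carried out, and the procedure preserves it. Her adversary can disturb the initial run only by playing the second argument of one of her own variables. The first unsettled variable would then be the adversary's, so such a move is not effective. This proves the claim.

When the procedure stops, either the first unsettled variable belongs to the adversary, or all variables are settled in agreement with $\tau$. In both cases $W$'s move is effective. In any proper subset of the move, the earliest omitted variable is the first unsettled one, and it belongs to $W$. So the move is minimal.

Thus $W$ always has a minimal move, and since the game is finite, she wins. Her adversary therefore has no winning strategy. So $P$ has a winning strategy of minimal moves iff the formula is true, and $O$ has one iff it is false.

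*Resistance.* The scan in Theorem 3 works under any semantics, and places honest play in $\mathrm P^{\mathrm{NP}^{V}}$, where $V$ is the problem of verifying the aim. For aims 1–4, this lies in a fixed level of the polynomial hierarchy. For aims 5–7, it lies in a fixed level of the counting hierarchy. If that level contained a PSPACE-hard problem, the hierarchy in question would collapse. $\Box$

## 5 The Uncontested Aim

For the Uncontested aim under the stable semantics, Maher [2020] lists $Min_O$, honest play by $O$, and $WSM_P$ as complete for coNP, $\Delta_2^p$ and $\Sigma_2^p$, and lists $DO_O$ as NP-complete. By Theorems 3 and 5, each is one level higher, so the listed entries cannot hold unless the polynomial hierarchy collapses.

The reason is that this aim asserts that a stable extension exists. Thus $O$ can spoil it by destroying all extensions, which is what the self-attacking argument in Lemma 2 allows her to do. The same effect is known for sceptical acceptance [Dunne and Wooldridge, 2009].

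The original entries are correct for games that are promised to have a stable extension at every position. There the Uncontested and Universal aims coincide, and the frameworks we build for the Universal aim keep the promise. Theorems 6 and 7 hold with or without it.

## 6 Conclusion

Once aims can be programmed by circuits, the complexity of corruption comes down to two small games. In the first, the colluders obtain their outcome exactly when a full move is minimal, which adds the two quantifiers in (Q2). In the second, the burden of moving falls on the owner of the first unsettled variable, and the winner's natural moves are already minimal.

The first game uses the semantics only through Lemma 2. To classify collusion for another semantics or aim, it is therefore enough to prove that lemma for it, together with a matching upper bound on the Desired Outcome problem.
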